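# Finitely determined matrix classes and the complexity of the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row sufficiency of a matrix can be read off from the $2\times2$ principal submatrices of its principal pivotal transforms. Call a matrix class *finitely determined* if it has such a description with some fixed order in place of 2. We prove that the **P**-matrix linear complementarity problem (LCP) reduces in polynomial time to the LCP over any finitely determined class that is closed under adding nonnegative diagonal matrices and contains the block triangular matrices with positive definite diagonal blocks. We then consider the finitely determined classes that contain the positive definite matrices and are closed under diagonal congruence and under sums overlapping in one diagonal entry. Every such class, other than the class of all matrices, consists entirely of row sufficient or entirely of column sufficient matrices. Its LCP is solvable in polynomial time if all its $2\times2$ members are positive semidefinite, and is polynomially equivalent to the **P**-matrix LCP otherwise.

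*AMS classification:* 90C33, 90C60, 15A39

*Keywords:* Linear complementarity problem; Matrix classes; Structural properties; Row sufficiency; Computational complexity

## 1. Introduction

How far beyond the positive semidefinite matrices can the *Linear Complementarity Problem* (LCP) be solved efficiently? The general problem is NP-complete [3]. The **P**-matrix problem includes discounted games [9] and is not NP-hard unless NP = coNP [12], but no polynomial algorithm for it is known. For sufficient matrices [6,17], the method of Kojima, Megiddo, Noma and Yoshise [10] is polynomial in the input size and a parameter called the handicap. E.-Nagy and Végh [7] replaced this parameter by its best value under row scaling, and Ma, Végh and Vladu [11] improved the dependence on it. These results enlarge the tractable region without saying where it ends.

Cottle and Guu [4] showed that the classes **RSU** and **CSU** of row and column sufficient matrices are determined by the $2\times2$ principal submatrices of principal pivotal transforms. Adler, Cottle and Verma [1] used this to characterize **RSU** through structural properties, and suggested that such properties might shed light on LCP classes in general. We follow that suggestion and study classes that have a Cottle–Guu description of any fixed order. We call them *finitely determined*.

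Our main result, Theorem 4.3, concerns a finitely determined class that is closed under adding nonnegative diagonal matrices. If it contains certain block triangular matrices with positive definite diagonal blocks, then its LCP is at least as hard as the **P**-matrix LCP. The class is not assumed to contain **P** or to be invariant under row scaling. The only matrices it is assumed to contain give LCPs that are easily solved block by block.

A classification follows, in the spirit of Schaefer's theorem on satisfiability [16]. It covers the finitely determined classes that contain the positive definite matrices and are closed under diagonal congruence and under sums overlapping in one diagonal entry. Among these, **RSU** and **CSU** are exactly the maximal proper classes (Theorem 4.4). A proper class has a polynomially solvable LCP if its $2\times2$ members are positive semidefinite. A single $2\times2$ member that is not positive semidefinite makes its LCP equivalent to the **P**-matrix LCP (Theorem 4.6). We do not decide whether the **P**-matrix LCP is itself polynomially solvable.

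## 2. Notation and terminology

Standard facts used without comment are in [5]. The LCP $(q,M)$ asks for $z$ such that

$$w=q+Mz\geqslant0,\qquad z\geqslant0,\qquad z^{\mathrm T}w=0 .$$

For a class $\mathbf Y$, the problem $\mathrm{LCP}(\mathbf Y)$ is to find a solution, or report that none exists, given rational data with the promise that $M\in\mathbf Y$. We use the Euclidean and spectral norms, and write $x^+$ for the positive part of $x$. All classes consist of real square matrices and are understood to be invariant under principal rearrangement.

### 2.1. Principal transformations

If $M_{\alpha\alpha}$ is nonsingular, the *principal pivotal transform* $\wp_\alpha(M)$ is obtained by exchanging $z_\alpha$ and $w_\alpha$ in $w=Mz$. We allow $\alpha=\emptyset$. A *section* of $M$ is a principal submatrix of a principal pivotal transform of $M$. A section of a section is again a section. To *eliminate* $\alpha$ is to pass to the Schur complement of $M_{\alpha\alpha}$, which is a section.

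If all principal minors of $M$ are nonzero, the section $\wp_\alpha(M)_{\beta\beta}$ can be formed by eliminating $\alpha\setminus\beta$, restricting to $\beta$, and pivoting on $\alpha\cap\beta$.

A *shift* of $M$ is a matrix $M+D$ with $D$ nonnegative and diagonal. Suppose the index sets of $A$ and $B$ have exactly one element in common. Their *subdirect sum* is obtained by padding both with zeros and adding. This is the 1-subdirect sum of Fallat and Johnson [8].

### 2.2. Classes of matrices

Positive definite (**PD**) and positive semidefinite (**PSD**) matrices need not be symmetric. We also use the following classes.

- $M\in\mathbf P$ (respectively $\mathbf{P_0}$) iff its principal minors are positive (respectively nonnegative).
- $M\in\mathbf{CSU}$ iff the products $z_i(Mz)_i$ all vanish whenever none is positive. Further, $M\in\mathbf{RSU}$ iff $M^{\mathrm T}\in\mathbf{CSU}$. Both classes lie in $\mathbf{P_0}$.
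- $M\in\mathbf P_*(\kappa)$ iff, for every $z$, the negative products $z_i(Mz)_i$ have total absolute value at most $1+4\kappa$ times the sum of the positive ones.
- $M\in\mathbf{LM}$ (is *locally monotone*) iff its sections of order at most 2 belong to **PSD**.
- $M\in\mathbf{BT}$ iff, after principal rearrangement, it is block lower triangular, its diagonal blocks belong to **PD**, and each block row has at most one nonzero entry to the left of its diagonal block.
- **ALL** is the class of all square matrices. Any other class is *proper*.

The inclusion $\mathbf{PSD}\subset\mathbf{LM}$ is strict, as the matrix with rows $(1,0,0)$, $(2,1,0)$, $(0,1,1)$ shows.

### 2.3. Structural properties of classes of matrices

As in [1], a class is *full* if it is closed under principal pivoting, and *complete* if it is closed under taking principal submatrices.

**Finite determination.** A class $\mathbf Y$ is *determined at order $r\geqslant1$* if $M\in\mathbf Y$ holds exactly when all sections of $M$ of order at most $r$ belong to $\mathbf Y$. It is *finitely determined* if this is so for some $r$. Such a class is full and complete.

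**Congruence invariance.** This means that $M\in\mathbf Y$ implies $DMD\in\mathbf Y$ for every nonsingular diagonal $D$. It includes the sign-change invariance of [1].

**Admissibility.** A class is *admissible* if it contains **PD** and is finitely determined, congruence invariant, and closed under subdirect sums. Since positive $1\times1$ matrices belong to **PD**, an admissible class is closed under shifts.

## 3. Preliminary results on classes of matrices

We use two theorems from the literature.

**Theorem 3.1** (Cottle and Guu [4]; see [1, Theorems 4.1 and 4.2]). *A matrix belongs to* **RSU** *if and only if its sections of order at most 2 belong to $\mathbf{P_0}$ and none of them is a principal rearrangement of*

$$\begin{bmatrix}a&0\\ b&0\end{bmatrix},\qquad a\geqslant0,\ b\ne0 .$$

*The same holds for* **CSU** *with this pattern transposed.*

The *sign-real spectral radius* $\rho^S(E)$ is the largest absolute value of a real eigenvalue of $\Sigma E$, as $\Sigma$ ranges over the diagonal matrices with $\Sigma^2=I$.

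**Theorem 3.2** (Rump [15, Theorem 5.5]). *For distinct indices $i_1,\dots,i_s$ with $s\geqslant1$,*

$$|e_{i_1i_2}e_{i_2i_3}\cdots e_{i_si_1}|^{1/s}\leqslant(3+2\sqrt2)\,\rho^S(E).$$

The rest of this section provides examples of admissible classes and upper bounds on their complexity.

**Lemma 3.3.** *Every $M\in\mathbf{RSU}\cup\mathbf{CSU}$ has a nonsingular principal submatrix, possibly empty, of order $\operatorname{rank}M$.*

**Proof.** Eliminate a maximal $\alpha$ for which $M_{\alpha\alpha}$ is nonsingular. All principal minors of the Schur complement vanish. Hence its diagonal is zero, and each of its $2\times2$ principal submatrices has at most one nonzero entry. By Theorem 3.1, the Schur complement is zero. □

Let $M\in\mathbf{P_0}$, let $|\beta|\leqslant2$, and let $\gamma$ be the complement of $\beta$. For a positive diagonal matrix $D$ indexed by $\gamma$, put

$$S_\beta(D)=M_{\beta\beta}-M_{\beta\gamma}(M_{\gamma\gamma}+D)^{-1}M_{\gamma\beta}.$$

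**Lemma 3.4.** *$M\in\mathbf{LM}$ if and only if $M\in\mathbf{P_0}$ and every $S_\beta(D)$ belongs to* **PSD**.

**Proof.** Let $M\in\mathbf{LM}$. By Theorem 3.1, $M\in\mathbf{RSU}\subset\mathbf{P_0}$. Expansion in the diagonal entries of $D$ gives

$$\det(M_{\gamma\gamma}+D)\,S_\beta(D)=\sum_{\alpha\subseteq\gamma}\Big(\prod_{k\in\gamma\setminus\alpha}d_k\Big)B^\alpha,\qquad B^\alpha_{ij}=\det\begin{bmatrix}M_{\alpha\alpha}&M_{\alpha j}\\ M_{i\alpha}&m_{ij}\end{bmatrix}.$$

If $M_{\alpha\alpha}$ is nonsingular, $B^\alpha$ is a positive multiple of a section. If its nullity is at least two, $B^\alpha=0$. If its nullity is one, Lemma 3.3 lets us eliminate $\alpha\setminus\{k\}$ for some $k\in\alpha$. The resulting matrix $S$ has $s_{kk}=0$, so local monotonicity gives $s_{ik}=-s_{ki}$. Then $B^\alpha$ is a positive multiple of $(s_{ki}s_{kj})_{i,j\in\beta}$. In every case $B^\alpha\in\mathbf{PSD}$.

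For the converse, set $d_i=\varepsilon$ on a subset of $\gamma$ and let the other $d_i$ tend to infinity. Every section of $M+\varepsilon I$ on $\beta$ is a principal pivotal transform of such a limit of $S_\beta(D)+\varepsilon I$. It therefore belongs to **PSD**. Now let $\varepsilon\downarrow0$. □

**Proposition 3.5.** *The classes* **LM**, **RSU** *and* **CSU** *are admissible.*

**Proof.** All three contain **PD**, are congruence invariant, and are determined at order 2. Let $M$ be the subdirect sum of $A$ and $B$, with common index $k$.

Suppose $A,B\in\mathbf{CSU}$ and no product $z_i(Mz)_i$ is positive. The product at $k$ is a sum of two contributions, one of which, say that of $A$, is nonpositive. All products belonging to $A$ then vanish. The contribution of $B$ is thus nonpositive, and the products belonging to $B$ vanish too. So $M\in\mathbf{CSU}$. Transposition gives the result for **RSU**.

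Suppose $A,B\in\mathbf{LM}$. Then $M\in\mathbf{CSU}\subset\mathbf{P_0}$, and we apply Lemma 3.4. If $\beta$ lies in the index set of one summand, shifting and eliminating the remaining indices of the other merely adds a nonnegative number at position $(k,k)$. Otherwise, shifting and eliminating all indices outside $\beta\cup\{k\}$ leaves a subdirect sum of two **PSD** matrices. In both cases $S_\beta(D)\in\mathbf{PSD}$. □

The next proof uses the connection between the handicap and the matrices $(I+DMD)^{-1}$ found in [11, Theorem 1.1].

**Proposition 3.6.** *$\mathrm{LCP}(\mathbf{LM})$ is solvable in polynomial time.*

**Proof.** Let $M\in\mathbf{LM}$ have order $n$, and let $D$ be positive diagonal. By Lemma 3.4, every principal submatrix of $2(I+DMD)^{-1}-I$ of order at most 2 has the form $2(I+S)^{-1}-I$ with $S\in\mathbf{PSD}$. Such a matrix has norm at most 1, so the whole matrix has norm at most $n$. For $w=Mz$ this gives

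$$\|D^{-1}z-Dw\|\leqslant n\,\|D^{-1}z+Dw\| .$$

Take $d_i^2=|z_i/w_i|$ when $z_iw_i\neq0$. Otherwise let $d_i$ tend to $0$ or $\infty$ so that the $i$th components vanish. We obtain $M\in\mathbf P_*(\kappa)$ with $1+4\kappa=n^2$. An LCP with a $\mathbf P_*(\kappa)$-matrix can be processed in time polynomial in $\kappa$ and the input size [10]; see also [7, Theorem 1.5]. □

The other upper bound uses the classical perturbation $M+tI$; compare [2] and [5].

**Proposition 3.7.** *$\mathrm{LCP}(\mathbf{RSU}\cup\mathbf{CSU})$ reduces in polynomial time to one instance of $\mathrm{LCP}(\mathbf P)$.*

**Proof.** Assume the data are integral. For $t>0$ we have $M+tI\in\mathbf P$. By Cramer's rule, the components of each complementary basic solution of $(q,M+tI)$ are quotients of integer polynomials in $t$, with positive denominators and coefficients of polynomial bit size. Cauchy's root bound gives an $\varepsilon>0$ of polynomial bit size such that no nonzero numerator vanishes on $(0,\varepsilon]$.

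Solve $(q,M+\varepsilon I)$. The resulting basis gives rational functions $z(t),w(t)$ that solve $(q,M+tI)$ throughout $(0,\varepsilon]$. We can test in polynomial time whether $z(t)$ has a finite limit at $0$. If it does, the limit solves $(q,M)$. It remains to show that $z(t)$ is bounded whenever $(q,M)$ has a solution $z^*,w^*$.

Put $x=z(t)-z^*$ and $y=w(t)-w^*=(M+tI)x+tz^*$. Then $x_iy_i\leqslant0$ for all $i$. On the support $\beta$ of $x$ we therefore have

$$(M_{\beta\beta}+tI+D)x_\beta=-tz^*_\beta \tag{1}$$

for some nonnegative diagonal $D$.

If a principal submatrix $A$ of $M$ has nullity $s\geqslant1$, Lemma 3.3 gives $\det(A+tI)\geqslant ct^s$ with $c>0$, while the cofactors of $A+tI$ are $O(t^{s-1})$. Hence $(A+tI)^{-1}=O(1/t)$ for every principal submatrix $A$. Each entry of the inverse of the matrix in (1) is a linear fractional function of each $d_i$, with no pole on $[0,\infty]$. Its extreme values occur when every $d_i$ is $0$ or $\infty$, and these values are zeros or entries of matrices $(A+tI)^{-1}$. Thus (1) gives $x=O(1)$. □

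## 4. Complexity of finitely determined classes

### 4.1. First result: the reduction of LCP(P)

We begin by identifying some sections of **BT**-matrices.

**Lemma 4.1.** *Let $K$ be block lower triangular with nonsingular diagonal blocks $K_j$ and at most one nonzero entry to the left of each diagonal block. Let $U,V,Z$ be block diagonal with conformable blocks $U_j,V_j,Z_j$. If each*

$$F_j=Z_j+V_j^{\mathrm T}K_j^{-1}U_j$$

*is positive definite or empty, then $F=Z+V^{\mathrm T}K^{-1}U$ is a section of a* **BT**-*matrix.*

**Proof.** The equation $w=Fz$ means $Kx=Uz$ and $w=Zz+V^{\mathrm T}x$. Block $j$ of the first equation reads $K_jx^j=U_jz^j+f_jx_{\nu(j)}$, where $f_j$ is a vector and $x_{\nu(j)}$ is one coordinate of an earlier block. For $\tau>0$, put $y=\tau x$ and $s_j=x_{\nu(j)}/\tau$, omitting $s_j$ if there is no such term. The system becomes

$$\begin{aligned}
0&=s_j-\tau^{-2}y_{\nu(j)},\\
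w^j&=F_jz^j+\tau V_j^{\mathrm T}K_j^{-1}f_js_j,\\
0&=y^j-\tau K_j^{-1}U_jz^j-\tau^2K_j^{-1}f_js_j .
\end{aligned}$$

Group the variables as $(s_j,z^j,y^j)$. As $\tau\downarrow0$, the diagonal blocks of the coefficient matrix tend to $1\oplus F_j\oplus I$. So this matrix belongs to **BT** for small $\tau$. Its principal submatrix on the $s$ and $y$ variables is unit lower triangular, and eliminating these variables leaves $F$. □

The next proposition is the central step. It shows that the class tolerates exponentially unbalanced diagonal similarities on a neighborhood of $I$ whose radius is only polynomially small.

**Proposition 4.2.** *Let $\mathbf Y\supseteq\mathbf{BT}$ be determined at order $r$ and closed under shifts. Put $C_r=36000\,r\,2^r$, and let $m\geqslant1$ be an integer. Suppose $E$ has order $k\leqslant r$ and*

$$\|E\|\leqslant\frac1{C_r\,m^{r+4}} .$$

*Then $I+\Lambda E\Lambda^{-1}\in\mathbf Y$ for every diagonal $\Lambda$ with diagonal entries in $[1,2^m)$.*

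We shall obtain this matrix from a large system whose rows are repeatedly written as averages of two nearby rows, much as in the construction of laminates [14]. Closure under shifts performs the averaging. Finite determination means that at most $r$ rows ever need to be left undecided between their two values.

**Proof.** Set

$$h=\frac1{40\,r\,m^2(2m)^r}.$$

Round the entries of $\Lambda$ down to powers of 2 and absorb the change in $E$. This at most doubles $\|E\|$. We may thus assume that $\Lambda=\operatorname{diag}(2^{m_i-1})$ with $1\leqslant m_i\leqslant m$, and that $\|E\|\leqslant h/(450m^2)$.

*Step 1: labels.* Let $\theta=\cos(h/4)$, and let $t^*$ be the least nonnegative integer with $\theta^{t^*}\leqslant m^{-2}$. A *label* is a pair $(b,t)$ with $b\in\{0,h,2h,\dots,4\}$ and $t\in\{0,\dots,t^*\}$. It is *terminal* if $b=0$, $b=4$ or $t=0$. Define

$$\omega(b,t)=4\theta^t\cos(b/4).$$

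Since $\theta\geqslant\cos1>1/2$, we have

$$m^{-2}\leqslant\omega(b,t)\leqslant4,\qquad\omega(b,0)\geqslant2,\qquad\omega^*:=\omega(1,t^*)\leqslant4m^{-2}. \tag{2}$$

For a nonterminal label,

$$\omega(b,t)=\tfrac12\big[\omega(b-h,t-1)+\omega(b+h,t-1)\big]. \tag{3}$$

Let $J_i$ be the tridiagonal matrix of order $m_i$ with $2+\omega^*$ on the diagonal and $-1$ next to it. Write $2+\omega^*=2\cosh\varphi$, so that $0<\varphi\leqslant2/m$. The leading principal minor of order $l$ is $\sum_{j=0}^l e^{(l-2j)\varphi}$. It increases with $l$ and is at most $(m+1)e^2\leqslant15m$. Consequently the entries $(1,1)$ and $(m_i,m_i)$ of $J_i^{-1}$ have a common value $a_i\in(0,1)$, and the entries $(1,m_i)$ and $(m_i,1)$ have a common value $g_i\geqslant1/(15m)$. Put

$$A=\operatorname{diag}(a_i),\quad G=\operatorname{diag}(g_i),\quad X=-h^{-1}G^{-1}EG^{-1},\quad W=(I-XA)^{-1}X .$$

Then $\|X\|\leqslant1/2$, $\|W\|\leqslant1$, and $W(I+AW)^{-1}=X$.

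*Step 2: configurations.* Consider $k$ paths with *nodes* $(i,l)$, where $1\leqslant l\leqslant m_i$. To the node $\nu=(i,l)$ and the label $(b,t)$ associate the row vector $R_\nu(b,t)$ given by

$$R_\nu(b,t)x=-2x_{i,l-1}+\big(1+b+\omega(b,t)\big)x_{i,l}-\tfrac b2x_{i,l+1},$$

with the additional term $\sum_jW_{ij}x_{j,1}$ when $l=1$. Here $x_{i,0}=x_{i,m_i+1}=0$. By (3), a row with a nonterminal label is the average of the rows $R_\nu(b\pm h,t-1)$.

A *configuration* gives each node a label and declares it *fixed* or *live*. Only nodes with nonterminal labels may be live. Let $K$ be the matrix whose row $\nu$ is $R_\nu(b,t)$ if $\nu$ is fixed, and $R_\nu(b-h,t-1)$ if $\nu$ is live.

We also form matrices $U,V$ and a diagonal matrix $Z$, with one column for each path and one for each live node.

- For path $i$, the columns of $U$ and $V$ are $e_{(i,m_i)}$ and $he_{(i,m_i)}$. The entry of $Z$ is $1-ha_i$.
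- For a live node $\nu$, the columns are $e_\nu$ and $v_\nu$, where $v_\nu^{\mathrm T}=R_\nu(b+h,t-1)-R_\nu(b-h,t-1)$. The entry of $Z$ is 1.

The vector $v_\nu$ is supported on $\nu$ and its successor. Since $|\partial\omega/\partial b|\leqslant1$, we have $\|v_\nu\|\leqslant5h$.

To see that $K$ is nonsingular, give weight $\pi=1$ to the first node of each path. If $\nu'$ succeeds $\nu$, put $\pi_{\nu'}=\rho_\nu\pi_\nu$ with $\rho_\nu>0$ to be chosen. Let $\Pi=\operatorname{diag}(\pi_\nu)$, and let $b,\omega$ be the parameters of row $\nu$ of $K$. The form $x^{\mathrm T}\Pi Kx$ splits into three kinds of terms. The first nodes contribute the form of $I+W$, which is nonnegative. Each last node contributes $\pi_\nu(b+\omega)x_\nu^2$. Each consecutive pair contributes

$$\pi_\nu\Big[(b+\omega)x_\nu^2-\big(\tfrac b2+2\rho_\nu\big)x_\nu x_{\nu'}+\rho_\nu x_{\nu'}^2\Big]\geqslant\pi_\nu\Big[\omega-\frac{(b-4\rho_\nu)^2}{16\rho_\nu}\Big]x_\nu^2. \tag{4}$$

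With $\rho_\nu=(b+\omega)/4$, the last bracket is at least $3\omega/4$. Thus $\Pi K\in\mathbf{PD}$.

We claim that, for every configuration,

$$F=Z+V^{\mathrm T}K^{-1}U\in\mathbf Y. \tag{5}$$

*Step 3: the basic case.* Suppose that at most $r$ nodes are live and all fixed nodes have terminal labels. Cut each path after every fixed node with $b=0$. The initial pieces of all the paths form one block, and each remaining piece forms a block of its own. Then $K,U,V,Z$ have the block structure of Lemma 4.1.

Apply the preceding computation to a diagonal block $K_j$, with weight 1 at its first nodes. At live nodes keep $\rho_\nu=(b+\omega)/4$, which lies in $[1/(4m^2),2]$. At fixed nodes take $\rho_\nu=1$. A fixed node with a successor in the block has $b=4$ or $\omega\geqslant2$, so the last bracket in (4) is still at least $\omega/2$. By (2),

$$x^{\mathrm T}\Pi K_jx\geqslant\frac{x^{\mathrm T}\Pi x}{2m^2}.$$

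The weights change only at live nodes, so the ratio of any two is at most $(4m^2)^r$. Hence $\|K_j^{-1}\|\leqslant2m^2(2m)^r$. The matrices $U_j$ and $V_j$ have at most $2r$ columns, which gives

$$\|V_j^{\mathrm T}K_j^{-1}U_j\|\leqslant2r\cdot5h\cdot2m^2(2m)^r=\tfrac12 .$$

The diagonal entries of $Z_j$ exceed $1/2$. Lemma 4.1 now yields (5).

*Step 4: induction.* The matrix $F$ is the Schur complement of $K$ in

$$\begin{bmatrix}K&-U\\ V^{\mathrm T}&Z\end{bmatrix}.$$

Let $\nu$ be live with label $(b,t)$. Adding $s\geqslant0$ to $F_{\nu\nu}$ and eliminating $\nu$ replaces $K$ by $K+e_\nu v_\nu^{\mathrm T}/(1+s)$. For $s=0$ and $s=1$ this matrix is nonsingular by Step 2, so the pivot is nonzero. We thus have three operations on $F$:

- (a) deleting $\nu$ makes it fixed with label $(b-h,t-1)$;
- (b) eliminating $\nu$ makes it fixed with label $(b+h,t-1)$;
- (c) adding 1 to $F_{\nu\nu}$ and eliminating $\nu$ makes it fixed with label $(b,t)$.

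We prove (5) by induction on the nonnegative integer

$$2\sum_\nu t_\nu-(\text{number of live nodes}).$$

If some fixed node has a nonterminal label, declaring it live lowers this integer. The new matrix belongs to $\mathbf Y$ by induction, and (c) gives $F\in\mathbf Y$.

If more than $r$ nodes are live, each section of $F$ of order at most $r$ omits some live node $\nu$. It is then a section of the matrix in (b) or in (a), according as $\nu$ does or does not belong to the pivot set. Both operations lower the integer. So all these sections belong to $\mathbf Y$, and hence $F$ does.

The remaining case is Step 3. This proves (5).

*Step 5: conclusion.* Let every node be fixed with label $(1,t^*)$. Let $\Delta$ be diagonal with entry $2^{l-1}$ at $(i,l)$. Then $\Delta^{-1}K\Delta$ is $J_1\oplus\dots\oplus J_k$ with $W$ added on the first nodes. By the Woodbury formula, the principal submatrix of its inverse on the last nodes is $A-GW(I+AW)^{-1}G=A-GXG$. Therefore

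$$F=(I-hA)+h\Lambda(A-GXG)\Lambda^{-1}=I+\Lambda E\Lambda^{-1}. \qquad\square$$

We now replace each complementary pair of a **P**-matrix LCP by a long chain of weakly coupled pairs. Building one strong switch from many weak ones is an idea that goes back to Moore and Shannon [13]. Theorem 3.2 is also used to construct diagonal scalings in [11].

**Theorem 4.3.** *Let $\mathbf Y$ be finitely determined, closed under shifts, and contain* **BT**. *Then $\mathrm{LCP}(\mathbf P)$ reduces in polynomial time to one instance of $\mathrm{LCP}(\mathbf Y\cap\mathbf P)$. The reduction depends only on an order $r$ at which $\mathbf Y$ is determined.*

**Proof.** Let $(q,M)$ be integral, with $M\in\mathbf P$ of order $n$. Put

$$a=\max_{i,j}|m_{ij}|,\qquad\mu=2n\cdot n!\,(2a)^n,\qquad\ell=(4n+4)\lceil\log_2\mu\rceil,\qquad\delta=\frac1{6rC_r(r\ell)^{r+4}} .$$

Let $p$ be the least integer such that $\Gamma=(1+\delta)^p\geqslant\mu^2$. Then $\Gamma\leqslant2\mu^2$ and $p=O(\delta^{-1}\log\mu)$. With $H=(\mu M-I)/(\Gamma-1)$, consider the LCP of order $np$ given by

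$$w^k=q+z^k-\delta\sum_{l<k}z^l+\delta H\sum_{l=1}^pz^l,\qquad k=1,\dots,p. \tag{6}$$

For fixed $r$ it can be constructed in polynomial time. Denote its matrix by $M'=I+N$.

*Recovering a solution.* Define

$$x^0=-q-\delta H\sum_lz^l,\qquad x^k=x^{k-1}+\delta z^k. \tag{7}$$

Then (6) reads $w^k=z^k-x^{k-1}$, so a solution satisfies $z^k=(x^{k-1})^+$. Consequently $x^p-x^0=(\Gamma-1)z^1$, and (7) gives $x^0=-q-(\mu M-I)z^1$. Thus $w^1=q+\mu Mz^1$, and $\mu z^1$ solves $(q,M)$.

*The matrix $M'$ belongs to* **P**. Let $T=\operatorname{diag}(t_{k,i})$, and let $D$ be diagonal with $d_i=\prod_k(1+\delta t_{k,i})$. The matrix $I+NT$ is unit lower triangular apart from the term containing $H$, which has rank at most $n$. The matrix determinant lemma, together with the identity

$$\sum_k\delta t_{k,i}\prod_{l<k}(1+\delta t_{l,i})=d_i-1,$$

gives

$$\det(I+NT)=\det\big(I+H(D-I)\big)=(\Gamma-1)^{-n}\det\Phi(D),$$

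where $\Phi(D)=(\mu M-I)D+\Gamma I-\mu M$. Expanding by columns,

$$\det\Phi(D)=\sum_{\gamma\subseteq\{1,\dots,n\}}\mu^{|\gamma|}\Gamma^{n-|\gamma|}c_\gamma\prod_{i\in\gamma}d_i .$$

Here $c_\gamma$ is the determinant whose columns come from $M-I/\mu$ on $\gamma$ and from $I-(\mu/\Gamma)M$ elsewhere. Its entries are within $a/\mu$ of those of a matrix with determinant $\det M_{\gamma\gamma}\geqslant1$. Hence

$$c_\gamma\geqslant1-n\cdot n!\,(2a)^{n-1}a/\mu=\tfrac34 .$$

It follows that $\det\Phi(D)\geqslant1$ for all nonnegative diagonal $D$, and that

$$\det(I+NT)>0\quad\text{whenever all }t_{k,i}\geqslant-1/\delta. \tag{8}$$

Taking $t_{k,i}\in\{0,1\}$ shows that $M'\in\mathbf P$.

*The matrix $M'$ belongs to $\mathbf Y$.* Let $\alpha,\beta$ be disjoint index sets with $|\beta|\leqslant r$. Let $I+E$ be obtained from $M'$ by eliminating $\alpha$ and restricting to $\beta$. Since $\mathbf Y$ is full and determined at order $r$, it suffices to show that $I+E\in\mathbf Y$.

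If $T$ equals $I$ on $\alpha$, $T_\beta$ on $\beta$, and zero elsewhere, then

$$\det(I+NT)=\det M'_{\alpha\alpha}\,\det(I+ET_\beta).$$

By (8), $I+ET_\beta$ is nonsingular whenever $\|T_\beta\|\leqslant1/\delta$. Therefore

$$\rho^S(E)\leqslant\delta. \tag{9}$$

Next we bound the entries of $E$. To compute its column $(l,j)$, set $q=0$, $w_\alpha=0$, $z^l_j=1$, and all other components of $z$ outside $\alpha$ equal to zero. The entry in row $(k,i)$ is then $-x^{k-1}_i$. By (7), $x^k=D_kx^0+y^k$, where $D_k$ is diagonal with entries in $[1,\Gamma]$ and $0\leqslant y^k\leqslant\delta\Gamma e_j$. The equation $x^0=-H(x^p-x^0)$ becomes

$$\Phi(D_p)x^0=-(\mu M-I)y^p .$$

The entries of $\Phi(D_p)$ and of the right-hand side have absolute values at most $2\mu^4$ and $\delta\mu^4$, respectively. Since $\det\Phi(D_p)\geqslant1$, Cramer's rule gives $|x^0_i|\leqslant\delta\mu^{4n+1}$. Hence

$$|e_{uv}|\leqslant\delta\mu^{4n+4}\leqslant\delta\,2^\ell\qquad(u,v\in\beta). \tag{10}$$

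Give the arc $(u,v)$ the weight $|e_{uv}|/(6\delta)$. By (9) and Theorem 3.2, the product of the weights on any cycle is at most 1. Let $\lambda_u$ be the largest product of weights along a walk starting at $u$, the empty walk included. It is attained on a simple path, so (10) gives $1\leqslant\lambda_u<2^{r\ell}$. By definition, $|e_{uv}|\lambda_v\leqslant6\delta\lambda_u$. With $\Lambda=\operatorname{diag}(\lambda_u)$ we obtain

$$\|\Lambda^{-1}E\Lambda\|\leqslant6r\delta=\frac1{C_r(r\ell)^{r+4}} .$$

Proposition 4.2, applied to $\Lambda^{-1}E\Lambda$ with $m=r\ell$, shows that $I+E\in\mathbf Y$. □

### 4.2. Second result: the maximal classes RSU and CSU

**Theorem 4.4.** *Every proper admissible class is contained in* **RSU** *or in* **CSU**. *These two are therefore exactly the maximal proper admissible classes.*

**Proof.** Let $\mathbf Y$ be proper, admissible, and determined at order $r$.

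Suppose some member has a negative principal minor. After a small shift, that minor is still negative and all principal minors are nonzero. Along a chain of index sets the sign must change, which gives a negative section of order 1. By congruence, $\mathbf Y$ contains every negative scalar. Every square matrix is the sum of a **PD** matrix and a negative diagonal matrix, so subdirect sums give $\mathbf Y=\mathbf{ALL}$. This contradiction shows that $\mathbf Y\subseteq\mathbf{P_0}$.

Now suppose $\mathbf Y$ lies in neither **RSU** nor **CSU**. By Theorem 3.1 it contains matrices

$$\begin{bmatrix}a&0\\ b&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}a'&b'\\0&0\end{bmatrix},\qquad bb'\neq0 .$$

Form their subdirect sum at the first index, add 1 to that diagonal entry, and eliminate it. The result is a $2\times2$ matrix whose only nonzero entry is off the diagonal. By congruences and subdirect sums, $\mathbf Y$ contains the weighted adjacency matrix of every directed path.

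Let $M$ be a cyclic permutation matrix of order $r+1$, with one sign changed if necessary so that $\det M=-1$. Its only principal pivotal transforms are $M$ and $M^{-1}=M^{\mathrm T}$. Each of their proper principal submatrices is a principal submatrix of a path matrix. Hence $M\in\mathbf Y$, contrary to $\mathbf Y\subseteq\mathbf{P_0}$.

Finally, **RSU** and **CSU** are admissible by Proposition 3.5, and neither contains the other. □

### 4.3. Third result: the trichotomy

**Lemma 4.5.** *An admissible class that is not contained in* **LM** *contains* **BT**.

**Proof.** By Theorem 4.4 we may assume that the class $\mathbf Y$ lies in $\mathbf{P_0}$. It has a $2\times2$ member outside **PSD**. After a small shift, a congruence and a rearrangement, this member is

$$A=\begin{bmatrix}1&b\\ c&1\end{bmatrix},\qquad bc<1,\quad b+c>2,\quad c\geqslant b .$$

Put $s=\sqrt{1-bc}$. Since $c>1$ and $(c-1)^2-s^2=c(b+c-2)>0$, we have $c>1+s$.

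Write $L(u)=\begin{bmatrix}1&0\\ u&1\end{bmatrix}$, which belongs to **PD** when $|u|<2$. For $0<u<2$, join the three matrices

$$\begin{bmatrix}1&0\\ u\sqrt s&s\end{bmatrix},\qquad A,\qquad\begin{bmatrix}s&0\\ u\sqrt s&1\end{bmatrix}$$

end to end by subdirect sums. The outer two belong to **PD**. Eliminating the two shared indices leaves $L(v)\in\mathbf Y$, where

$$v=\frac{u^2sc}{(1+s)^2-bc}=\frac{u^2c}{2(1+s)} .$$

For $u$ close to 2 we have $v>2$.

Joining $L(v)$ to $L(v')$ and eliminating the shared index gives $L(-vv'/2)$. Repeating this with $v'=v$ produces parameters of arbitrarily large absolute value. Taking $|v'|<2$ then shows that $L(v)\in\mathbf Y$ for every real $v$.

We finish by induction on the number of blocks of a **BT**-matrix. Such a matrix has the form

$$\begin{bmatrix}B&0\\ v\,e_je_i^{\mathrm T}&C\end{bmatrix},\qquad B\in\mathbf{BT},\ C\in\mathbf{PD},$$

unless it has only one block. For small $\varepsilon>0$, it is obtained by subdirect sums from $B-\varepsilon e_ie_i^{\mathrm T}$, $\varepsilon L(v/\varepsilon)$ and $C-\varepsilon e_je_j^{\mathrm T}$. All three belong to $\mathbf Y$. □

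**Theorem 4.6.** *For an admissible class $\mathbf Y$, exactly one of the following holds.*

1. *$\mathbf Y\subseteq\mathbf{LM}$; equivalently, all $2\times2$ members of $\mathbf Y$ belong to* **PSD**. *Then $\mathrm{LCP}(\mathbf Y)$ is solvable in polynomial time.*
2. *$\mathbf Y\not\subseteq\mathbf{LM}$, and $\mathbf Y$ is contained in* **RSU** *or in* **CSU**. *Then $\mathrm{LCP}(\mathbf Y)$ and $\mathrm{LCP}(\mathbf P)$ reduce to each other in polynomial time.*
3. *$\mathbf Y=\mathbf{ALL}$. Then deciding solvability is NP-complete.*

**Proof.** The cases are disjoint, and Theorem 4.4 shows that they are exhaustive. The first is settled by Proposition 3.6 and the third by [3]. In the second, Proposition 3.7 gives one reduction. Lemma 4.5 and Theorem 4.3 give the other. □

Since **LM** is itself admissible, we obtain

**Corollary 4.7.** *If $\mathrm{LCP}(\mathbf P)$ is solvable in polynomial time, so is the LCP over every proper admissible class. If it is not, an admissible class has a polynomially solvable LCP exactly when it is contained in* **LM**, *and* **LM** *is the largest such class.*

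## 5. Conclusions

An admissible class may be determined only at a very high order, yet its $2\times2$ members fix its place in Theorem 4.6. The same structural properties single out **RSU** and **CSU** without any reference to solving an LCP.

Unless $\mathrm{LCP}(\mathbf P)$ is polynomially solvable, neither finite determination nor closure under subdirect sums can be removed from the definition of admissibility. The positive row scalings of **PSD** matrices form a full, complete, congruence invariant class that is closed under subdirect sums. This class contains $L(3)\notin\mathbf{LM}$, and its LCP is polynomially solvable [7]. The union of **LM** with the $2\times2$ **P**-matrices is congruence invariant, closed under shifts, and determined at order 3. Its LCP is polynomially solvable as well.

Two questions remain open: whether closure under shifts can be omitted from Theorem 4.3, and whether every admissible class not contained in **LM** must contain all of **P**.
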